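# Bidirectional compression with heterogeneous data and partial participation: the minimax number of rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly convex federated optimization with stochastic gradients, heterogeneous workers, random participation, and unbiased compression in both directions. For this setting, Philippenko and Dieuleveut (2020) proved that `Artemis` converges linearly up to a noise level proportional to the product of the two compression factors. Under weaker assumptions, we determine the optimal number of rounds up to a universal constant, with no logarithmic gap. The upper bound is attained by an accelerated method, `Atalanta`. Its uplink and downlink costs add instead of multiplying, and its leading statistical term does not depend on compression. With exact gradients it already improves on `2Direction` and `BiCoLoR`. The matching lower bound holds for all randomized algorithms, with no linear-span or zero-respecting restriction. It shows that noise, conditioning and uplink compression together create a cost that no method can avoid.

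## 1 Introduction

When $N$ workers train a model through a central server, exchanging vectors often costs more than computing them. The task is

$$\min_{w\in\mathbb R^d}F(w),\qquad F(w)=\frac1N\sum_{i=1}^NF_i(w),\tag{1}$$

where worker $i$ can only sample stochastic gradients of its own function $F_i$. To save bandwidth, messages pass through unbiased compression operators. Their relative variance is $\omega_{\rm up}$ towards the server (*uplink*) and $\omega_{\rm dwn}$ towards the workers (*downlink*). In addition, a worker is available in a given round only with probability $p$.

The main theorem of Philippenko and Dieuleveut (2020) shows that a memory mechanism removes the effect of heterogeneity on the limit error of `Artemis`. Three costs remain. The complexity is linear in the condition number $\kappa$. The step size is divided by $(1+\omega_{\rm dwn})(1+\omega_{\rm up}/N)$. The noise is multiplied by $(1+\omega_{\rm dwn})(1+\omega_{\rm up})$. Later methods reduce some of these costs (Table 1), but to our knowledge the optimal complexity was unknown, even for exact gradients and $p=1$.

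Our contributions are the following.

1. **An accelerated method.** `Atalanta` converges at an accelerated linear rate up to a level that depends neither on $\omega_{\rm dwn}$ nor on heterogeneity (Theorem 1). It sends only compressed vectors and needs no uniform bound on the noise.
2. **An improved complexity.** With a growing number of rounds per iteration, it reaches any accuracy $\varepsilon$ at the cost shown in the last row of Table 1 (Theorem 2).
3. **A matching lower bound.** No algorithm improves on this cost by more than a universal factor (Theorem 3).

**Table 1.** Rounds needed to reach accuracy $\varepsilon$ when $p=1$, all smoothness constants are equal, and the gradient variance is at most $\sigma^2$. Here $\omega=\omega_{\rm up}$, $\omega'=\omega_{\rm dwn}$, $s=\sigma^2/(N\mu\varepsilon)$ with $\mu$ the strong convexity constant, and $A=(1+\omega+\omega')(1+\omega/N+\omega')$. Further logarithmic factors of earlier methods are omitted. References are in Section 2.2.

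| Method | Factor of $\log(1/\varepsilon)$ | Effect of noise |
|---|---|---|
| `Artemis` | $(1+\omega')(1+\omega/N)\kappa+\omega$ | $(1+\omega)(1+\omega')s$ |
| `EF21-P+DIANA` | $(1+\omega'+\omega/N)\kappa+\omega$ | variance multiplied by $1+\omega$ |
| `2Direction` (some uncompressed broadcasts) | $\sqrt{(1+\omega)(1+\omega/N+\omega')\kappa}+\omega+\omega'$ | exact gradients only |
| `BiCoLoR` | $\sqrt{A\kappa}+A$ | exact gradients only |
| `ADIANA` ($\omega'=0$) | $(1+\omega/\sqrt N)\sqrt\kappa+\omega$ | exact gradients only |
| `NEOLITHIC` ($\omega'=0$) | $(1+\omega)\sqrt\kappa$ | $s$ |
| **`Atalanta` and lower bound** | $(1+\omega'+\omega/\sqrt N)\sqrt\kappa+\omega$ | $s+\min\{\omega s,\ \kappa^{1/4}\sqrt{\omega s}\}$ |

Section 2 gives the model, the method, the assumptions and related work. Section 3 states the theorems, Section 4 discusses partial participation, and Section 5 concludes. All proofs are in the appendices.

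## 2 Problem statement

Let $w_*$ be the minimizer of $F$ and write $f(w)=F(w)-F(w_*)$. A **round** has two steps.

1. Each worker is active with probability $p\in(0,1]$. An active worker reads the past broadcasts and draws one stochastic gradient $g^i(w)$ at a point $w$ of its choice. It then picks a vector $a\in\mathbb R^d$, and the server receives $\mathcal C_{\rm up}(a)$ with the identity of the sender.
2. The server picks $b\in\mathbb R^d$ and broadcasts $\mathcal C_{\rm dwn}(b)$.

A sender sees the compressed value of its message, and a machine with nothing to say sends $0$. All activations, oracle calls and compressions use independent randomness. One iteration of `Artemis` is one round.

An **algorithm** makes each choice as a measurable function of a shared random seed and of what the choosing machine has seen. Its output $\hat w$ is chosen by the server.

**The method.** With the constants $\mu,L,\kappa,\Lambda$ of Section 2.1, set

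$$\rho=\frac1{6\sqrt\kappa},\qquad\beta=\sqrt{\frac{\Lambda}{2NL}},\qquad c(m)=\frac{pm(2-p+pm)}2 .$$

Start from $x_0=z_0=u_0=w_0$, with local memories $h_0^i=0$. The server stores only their average $h_t$. Given block lengths $m_t\in\mathbb N^*$, iteration $t$ of `Atalanta` is as follows.

1. **Query point.** Let
$$y_t=\frac{(1-\rho)x_t+(\beta-\rho)u_t+3\rho(1-\rho)z_t}{(1-\rho)+(\beta-\rho)+3\rho(1-\rho)}.\tag{2}$$
2. **Uplink, $m_t$ rounds.** At its $j$-th activation in this block, worker $i$ draws a stochastic gradient $g^i_j$ at $y_t$ and sends the compressed running sum $\mathcal C_{\rm up}\big(\sum_{l\le j}(g^i_l-h^i_t)\big)$. Let $\hat\delta^i_t$ be the sum of its messages in the block, divided by $c(m_t)$. The worker sets $h^i_{t+1}=h^i_t+\beta\hat\delta^i_t$. The server forms $\hat g_t=h_t+\frac1N\sum_i\hat\delta^i_t$ and updates its average memory.
3. **Downlink, $\max\{1,\lceil\omega_{\rm dwn}\rceil\}$ rounds.** In each round the server broadcasts a fresh compression of $\hat g_t$. Let $\tilde g_t$ be the average of these broadcasts.
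4. **Update.**
$$x_{t+1}=y_t-\frac{\tilde g_t}{2L},\qquad z_{t+1}=(1-\rho)z_t+\rho y_t-\frac{3\rho}{\mu}\tilde g_t,\qquad u_{t+1}=(1-\beta)u_t+\beta y_t.\tag{3}$$

Every machine can compute $x_t,y_t,z_t,u_t$ from the broadcasts.

**Remark 1 (Role of $u_t$).** The memories track an exponential average of past gradients, and $u_t$ is the same average of past query points. Pulling $y_t$ towards $u_t$ creates a negative term in the analysis that pays for the staleness of the memories. No gradient is computed at a second point.

### 2.1 Assumptions

**Assumption 1 (Regularity).** $F$ is $\mu$-strongly convex and $L$-smooth. Each $F_i$ is convex and $L_{\max}$-smooth. The constants satisfy $0<\mu\le L\le L_{\max}\le NL$.

The inequalities between $L$ and $L_{\max}$ lose no generality, because the $F_i$ are convex. We write $\kappa=L/\mu$ and $\Lambda=L_{\max}+N\mu$.

**Assumption 2 (Noise).** There are $\sigma,M\ge0$ such that, for all $w$, we have $\mathbb E g^i(w)=\nabla F_i(w)$ and
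$$\frac1N\sum_{i=1}^N\mathbb E\|g^i(w)-\nabla F_i(w)\|^2\le\sigma^2+M\langle\nabla F(w),w-w_*\rangle .$$

Thus $\sigma^2$ bounds the variance only at the optimum. Ilandarideva et al. (2023) use a similar condition on a single machine.

**Assumption 3 (Initial error and heterogeneity).** With $B^2=\frac1N\sum_i\|\nabla F_i(w_*)\|^2$, we have $f(w_0)\le\Delta$ and $B^2\le\Lambda\Delta$.

This always holds for $\Delta$ large enough, and $\Delta$ enters the complexity only through a logarithm.

**Assumption 4 (Compression).** For all $a\in\mathbb R^d$, we have $\mathbb E\,\mathcal C_{\rm up/dwn}(a)=a$ and $\mathbb E\|\mathcal C_{\rm up/dwn}(a)-a\|^2\le\omega_{\rm up/dwn}\|a\|^2$.

**Remark 2 (The setting of `Artemis` is covered).** Philippenko and Dieuleveut (2020) assume a variance of at most $\sigma_*^2/b$ at $w_*$ for mini-batches of size $b$, together with
$$\mathbb E\|g^i(w)-g^i(w')\|^2\le L\langle\nabla F_i(w)-\nabla F_i(w'),w-w'\rangle .$$
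By Jensen's inequality $\nabla F_i$ is then cocoercive, so $F_i$ is convex and $L$-smooth. Write $g^i(w)=(g^i(w)-g^i(w_*))+g^i(w_*)$, center both parts, and average over $i$. This gives Assumption 2 with $M=2L$ and $\sigma^2=2\sigma_*^2/b$.

### 2.2 Related work on compression

**Upper bounds.** Memory was introduced with `DIANA` (Mishchenko et al., 2019). The single server memory and the catching up on missed broadcasts are taken from `Artemis`. Among non-accelerated methods, `MCM` (Philippenko and Dieuleveut, 2021) and `EF21-P+DIANA` (Gruntkowska et al., 2023) weaken the coupling between the two directions.

`ADIANA` (Li et al., 2020) is accelerated. He et al. (2023a) showed that it is optimal among linear-span methods with exact gradients and an uncompressed downlink. The best accelerated bidirectional methods we know of are `2Direction` (Tyurin and Richtárik, 2023) and `BiCoLoR` (Condat et al., 2026). `NEOLITHIC` (He et al., 2023b) handles noise by spending several rounds on each gradient, but does not exploit independence between compressors.

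Our coupling (2) is a variant of the negative momentum of Allen-Zhu (2017), also used in `ADIANA` and, with past iterates, by Zhou et al. (2019). Growing batches are classical (Friedlander and Schmidt, 2012). `Shadowheart SGD` (Tyurin et al., 2024) compresses a mini-batch several times, and its adaptive variant transmits while sampling continues, as our uplink block does. Its nonconvex complexity contains a square-root term coupling noise and compression. That term is the closest precedent for ours; see also Tyurin (2025) and Begunov and Tyurin (2026).

**Lower bounds.** The lower bound of Philippenko and Dieuleveut (2020) concerns their own iterates. Those of He et al. (2023a,b) concern linear-span or zero-respecting methods. Our proof uses several known devices:

- the chain of Nesterov (2004), split among machines (Arjevani and Shamir, 2015; He et al., 2023a);
- random hidden directions (Woodworth and Srebro, 2016; Carmon et al., 2017);
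- an oracle that reveals the next direction with small probability (Arjevani et al., 2019), on links of bounded slope (Woodworth et al., 2021);
- successive waiting times for sampling and transmission (Tyurin et al., 2024).

We add two ingredients. Geometrically decreasing slopes make the noise compatible with Assumption 2. A norm-dependent threshold hides directions from unbounded queries while preserving convexity.

## 3 Theoretical results

Define
$$\nu=\frac{1+\omega_{\rm up}}p,\qquad\varphi(s)=s+\min\Big\{\omega_{\rm up}s,\sqrt{\omega_{\rm up}s/p}\Big\},\qquad m_{\min}=\max\Big\{80\nu\beta,\ \varphi\Big(\frac{48M}{pN\sqrt{\mu L}}\Big)\Big\}.$$

**Theorem 1 (Convergence of `Atalanta`).** Under Assumptions 1–4, with a constant block length $m\ge m_{\min}$, for all $t\ge0$,
$$\mathbb Ef(x_t)\le9\Delta\Big(1-\frac1{6\sqrt\kappa}\Big)^t+\frac{24\,\sigma^2}{pmN\sqrt{\mu L}}\Big(1+\frac{\omega_{\rm up}}{1+pm}\Big).$$

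The same bound holds for $\frac\mu2\mathbb E\|x_t-w_*\|^2$, by strong convexity. Since an iteration uses several rounds, methods must be compared in rounds. Let
$$\Phi(s)=\sqrt\kappa\,\varphi(s/\sqrt\kappa)=s+\min\Big\{\omega_{\rm up}s,\ \kappa^{1/4}\sqrt{\omega_{\rm up}s/p}\Big\}$$
and
$$\boxed{\ \mathcal K(\varepsilon)=\left[(1+\omega_{\rm dwn})\sqrt\kappa+\nu\sqrt{1+\frac{L_{\max}}{N\mu}}+\Phi\Big(\frac M{pN\mu}\Big)\right]\log\frac\Delta\varepsilon+\Phi\Big(\frac{\sigma^2}{pN\mu\varepsilon}\Big).\ }\tag{4}$$

**Theorem 2 (Number of rounds).** Under Assumptions 1–4, let $\varepsilon_t=9\Delta(1-\rho/2)^t$ and
$$m_t=\Big\lceil\max\Big\{m_{\min},\ \varphi\Big(\frac{96\sigma^2}{pN\sqrt{\mu L}\,\varepsilon_t}\Big)\Big\}\Big\rceil .$$
Then $\mathbb Ef(x_t)\le\varepsilon_t$ for all $t$. For every $0<\varepsilon\le\Delta/2$, the method reaches $\mathbb Ef(x_t)\le\varepsilon$ within $C\,\mathcal K(\varepsilon)$ rounds, where $C$ is a universal constant.

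Both theorems are proved in Appendix B.1. We comment on them.

1. **Additive costs.** No term of (4) contains both $\omega_{\rm up}$ and $\omega_{\rm dwn}$. The downlink factor multiplies neither the noise nor $1/p$.
2. **High accuracy.** If $\sigma>0$, then $\mathcal K(\varepsilon)\sim\sigma^2/(pN\mu\varepsilon)$ as $\varepsilon\to0$, whatever the compression. The factor $(1+\omega_{\rm up})(1+\omega_{\rm dwn})$ in the variance of `Artemis` is therefore avoidable.
3. **Under the assumptions of `Artemis`.** Take $p=1$, $L_{\max}=L$ and $M=2L$. Since $\Phi(s)\le(1+\omega_{\rm up})s$, the bracket in (4) is $O\big((1+\omega_{\rm dwn})\sqrt\kappa+(1+\omega_{\rm up})(1+\kappa/N)\big)$. Up to a constant, this never exceeds the factors of `Artemis` and `EF21-P+DIANA`.
4. **Exact gradients.** Take $p=1$, $L_{\max}=L$ and $1+\omega_{\rm dwn}=\omega_{\rm up}/\sqrt N$. The coefficient of $\sqrt\kappa$ in (4) is of order $\omega_{\rm up}N^{-1/2}$, against $\omega_{\rm up}N^{-1/4}$ for `2Direction` and `BiCoLoR` in Table 1. The finer tuning in Theorem 5.4 of Tyurin and Richtárik (2023) still contains a term of order $\omega_{\rm up}N^{-5/12}\sqrt\kappa$.

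### 3.1 Lower bound

**Theorem 3 (Optimality).** There is a universal constant $c>0$ with the following property. Fix any values of $p$ and of the constants in Assumptions 1–4, with $N\ge2$ and $\kappa\ge72$, and let $0<\varepsilon\le\Delta/800$. There exist a dimension $d$ and compressors satisfying Assumption 4 such that every algorithm using at most $c\,\mathcal K(\varepsilon)$ rounds has $\mathbb Ef(\hat w)>\varepsilon$ on some problem satisfying Assumptions 1–3.

**Interpretation.** Theorems 2 and 3 show that the minimax number of rounds is $\Theta(\mathcal K(\varepsilon))$. This can be much larger than the sum of the deterministic and statistical complexities.

For example, take $p=1$, $\omega_{\rm dwn}=M=0$, $L_{\max}=L$, $N=\kappa$, a constant ratio $\Delta/\varepsilon$, and $\omega_{\rm up}=\sigma^2/(N\mu\varepsilon)=\sqrt\kappa$. The deterministic and statistical complexities are both of order $\kappa^{1/2}$. The earlier stochastic guarantees in Table 1 are of order at least $\kappa$. The minimax complexity is of order $\kappa^{3/4}$.

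**Proof and scope.** The proof is in Appendix B.2. The bound is a worst case over dimensions and over the compressors allowed by Assumption 4, so a particular compressor may permit more. The first two terms of (4) are obtained with exact gradients, so they also apply under the cocoercivity condition of Remark 2, with constant $L_{\max}$. The instances giving the two $\Phi$ terms satisfy Assumption 2. We do not claim that these two terms are necessary in the narrower cocoercive class.

## 4 Partial participation

The theorems hold for every $p$, and they have three consequences for device sampling.

**When sampling is free.** Suppose that gradients are exact and $L_{\max}=L$. The complexity has the same order as with full participation and an uncompressed uplink exactly when
$$\frac{1+\omega_{\rm up}}p=O\Big((1+\omega_{\rm dwn})\min\{\sqrt N,\sqrt\kappa\}\Big).$$

**Three noise regimes.** Let $s=\sigma^2/(pN\mu\varepsilon)$ and $\omega_{\rm up}\ge1$.

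- If $s\le\sqrt\kappa/(p\,\omega_{\rm up})$, then $\Phi(s)\asymp\omega_{\rm up}s$, and compression multiplies the noise.
- If $s\ge\omega_{\rm up}\sqrt\kappa/p$, then $\Phi(s)\asymp s$, and compression has no statistical cost.
- In between, $\Phi(s)\asymp\kappa^{1/4}\sqrt{\omega_{\rm up}s/p}$.

**Catching up.** A returning worker has to read the broadcasts it missed. `Atalanta` makes only $O((1+\omega_{\rm dwn})\sqrt\kappa\log(\Delta/\varepsilon))$ nonzero broadcasts in total. This cost therefore does not grow with $1/p$, $\omega_{\rm up}$ or the noise.

## 5 Conclusion

Formula (4) is, up to a universal constant, the number of rounds needed for strongly convex federated optimization with bidirectional unbiased compression and random participation. It is attained by combining memory, negative momentum and compressed running sums. We leave open the case $\mu=0$, tuning without knowledge of the constants, and the exact noise terms under cocoercivity in quadratic mean.

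## References

- Z. Allen-Zhu (2017). Katyusha: the first direct acceleration of stochastic gradient methods. *STOC*.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth (2019). Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.
- Y. Arjevani, O. Shamir (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.
- G. Begunov, A. Tyurin (2026). Scalable distributed stochastic optimization via bidirectional compression: beyond pessimistic limits. arXiv:2605.07795.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2017). Lower bounds for finding stationary points I. arXiv:1710.11606.
- L. Condat, A. Maranjyan, P. Richtárik (2026). BiCoLoR: communication-efficient optimization with bidirectional compression and local training. arXiv:2601.12400.
- M. Friedlander, M. Schmidt (2012). Hybrid deterministic-stochastic methods for data fitting. *SIAM J. Sci. Comput.*
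- K. Gruntkowska, A. Tyurin, P. Richtárik (2023). EF21-P and friends. arXiv:2209.15218.
- Y. He, X. Huang, K. Yuan (2023a). Unbiased compression saves communication in distributed optimization: when and how much? arXiv:2305.16297.
- Y. He, X. Huang, Y. Chen, W. Yin, K. Yuan (2023b). Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612.
- S. Ilandarideva, A. Juditsky, G. Lan, T. Li (2023). Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497.
- Z. Li, D. Kovalev, X. Qian, P. Richtárik (2020). Acceleration for compressed gradient descent in distributed and federated optimization. arXiv:2002.11364.
- K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik (2019). Distributed learning with compressed gradient differences. arXiv:1901.09269.
- Y. Nesterov (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
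- C. Philippenko, A. Dieuleveut (2020). Bidirectional compression in heterogeneous settings for distributed or federated learning with partial participation: tight convergence guarantees. arXiv:2006.14591.
- C. Philippenko, A. Dieuleveut (2021). Preserved central model for faster bidirectional compression in distributed settings. *NeurIPS*.
- A. Tyurin (2025). Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.
- A. Tyurin, M. Pozzi, I. Ilin, P. Richtárik (2024). Shadowheart SGD. arXiv:2402.04785.
- A. Tyurin, P. Richtárik (2023). 2Direction: theoretically faster distributed training with bidirectional communication compression. arXiv:2305.12379.
- B. Woodworth, B. Bullins, O. Shamir, N. Srebro (2021). The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*.
- B. Woodworth, N. Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
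- K. Zhou, Q. Ding, F. Shang, J. Cheng, D. Li, Z.-Q. Luo (2019). Direct acceleration of SAGA using sampled negative momentum. *AISTATS*.

## Appendix A. Technical results

### A.1 Useful inequalities

A convex $L_{\max}$-smooth function has a squared gradient difference of at most $2L_{\max}$ times its Bregman divergence (Nesterov, 2004, Theorem 2.1.5). Averaging over workers gives
$$\frac1N\sum_i\|\nabla F_i(w)-\nabla F_i(y)\|^2\le2L_{\max}\big(F(w)-F(y)-\langle\nabla F(y),w-y\rangle\big).\tag{5}$$

The Efron–Stein inequality states that a function $X$ of independent variables $Y_1,\dots,Y_m$ satisfies $\operatorname{Var}X\le\sum_k\mathbb E\operatorname{Var}(X\mid(Y_l)_{l\ne k})$.

Since $N\mu\le\Lambda\le2NL$, the parameters satisfy
$$4\rho\le\beta\le1,\qquad\frac1{NL}=\frac{2\beta^2}\Lambda.\tag{6}$$

The function $\varphi$ is nondecreasing, and
$$\lambda\varphi(s)\le\varphi(\lambda s)\le\sqrt\lambda\,\varphi(s)\quad\text{for }0\le\lambda\le1.\tag{7}$$

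Finally, let $\chi(m)=\frac4{pm}\big(1+\frac{\omega_{\rm up}}{1+pm}\big)$. If $m\ge\varphi(s)$, then $m\ge s$, and either $m\ge\omega_{\rm up}s$ or $pm^2\ge\omega_{\rm up}s$. Hence
$$m\ge\varphi(s)\ \Longrightarrow\ s\,\chi(m)\le8/p.\tag{8}$$

### A.2 Lemmas for the upper bound

Let $\mathbb E_t$ denote expectation given everything before iteration $t$. Put $\delta^i_t=\nabla F_i(y_t)-h^i_t$, and let $\sigma_{i,t}^2$ be the variance of the oracle of worker $i$ at $y_t$.

**Lemma 1 (Running sums).** We have $\mathbb E_t\hat\delta^i_t=\delta^i_t$ and
$$\mathbb E_t\|\hat\delta^i_t-\delta^i_t\|^2\le\frac{5\nu}{m_t}\|\delta^i_t\|^2+\chi(m_t)\,\sigma_{i,t}^2 .$$

*Proof.* Write $m=m_t$, $\lambda=pm$ and $\delta=\delta^i_t$. Let $n\sim\mathrm{Bin}(m,p)$ be the number of activations of the worker in the block, and let $X=n(n+1)/2$. Then
$$\mathbb EX=c(m)\ge\lambda(1+\lambda)/2 .$$

Let $\zeta_l=g^i_l-\nabla F_i(y_t)$. The $j$-th running sum is $Z_j=j\delta+\sum_{l\le j}\zeta_l$, so
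$$c(m)(\hat\delta^i_t-\delta)=(X-\mathbb EX)\delta+\sum_{l\le n}(n-l+1)\zeta_l+\sum_{j\le n}\big(\mathcal C_{\rm up}(Z_j)-Z_j\big).$$
Given $n$, the $\zeta_l$ are independent and centered. Given $n$ and the $\zeta_l$, so are the compression errors. The three terms are therefore centered and orthogonal in $L^2$. With $Q=\mathbb E\sum_{j\le n}j^2$, we obtain
$$c(m)^2\,\mathbb E_t\|\hat\delta^i_t-\delta\|^2\le\operatorname{Var}(X)\|\delta\|^2+Q\sigma_{i,t}^2+\omega_{\rm up}\big(Q\|\delta\|^2+c(m)\sigma_{i,t}^2\big).$$

We have $\sum_{j\le n}j^2=n+3\binom n2+2\binom n3$ and $\mathbb E\binom nk\le\lambda^k/k!$. Thus $Q\le\lambda(1+\lambda)^2$.

Switching on one activation increases $X$ by $n'+1$, where $n'\sim\mathrm{Bin}(m-1,p)$ counts the other activations. By Efron–Stein,
$$\operatorname{Var}X\le\lambda\,\mathbb E(n'+1)^2\le\lambda\big(\lambda+(1+\lambda)^2\big)\le\tfrac54\lambda(1+\lambda)^2 .$$

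After division by $c(m)^2$, the coefficient of $\|\delta\|^2$ is at most $(5+4\omega_{\rm up})/\lambda\le5\nu/m$. The coefficient of $\sigma_{i,t}^2$ is at most $\frac4\lambda+\frac{2\omega_{\rm up}}{\lambda(1+\lambda)}\le\chi(m)$. ∎

Define probability measures by $\pi_0=\mathrm{Dirac}(w_0)$ and $\pi_{t+1}=(1-\beta)\pi_t+\beta\,\mathrm{Dirac}(y_t)$. The mean of $\pi_t$ is $u_t$. Set
$$\bar f_t=\int f\,d\pi_t,\qquad e^i_t=h^i_t-\int\nabla F_i\,d\pi_t,\qquad H_t=\frac1N\sum_i\|e^i_t\|^2,$$
$$D_t=\bar f_t-f(y_t)+\langle\nabla F(y_t),y_t-u_t\rangle,\qquad P_t=\langle\nabla F(y_t),y_t-w_*\rangle,\qquad\Sigma_t=\mathbb E_t\|\hat g_t-\nabla F(y_t)\|^2 .$$
The quantity $D_t$ is the $\pi_t$-average of the Bregman divergence in (5) at $y=y_t$, so $D_t\ge0$. Strong convexity gives $P_t\ge f(y_t)+\frac\mu2\|y_t-w_*\|^2$.

**Lemma 2 (Memory and variance).** If $m_t\ge m_{\min}$, then
$$\frac{\mathbb E_tH_{t+1}}\Lambda=(1-\beta)^2\frac{H_t}\Lambda+\frac{\Sigma_t}{2L},\qquad\frac{\Sigma_t}L\le\frac\beta2D_t+\frac\beta4\frac{H_t}\Lambda+\rho P_t+\frac{\chi(m_t)\sigma^2}{NL}.$$

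*Proof.* Given the past, the errors $\hat\delta^i_t-\delta^i_t$ are independent and centered. Hence
$$\Sigma_t=\frac1{N^2}\sum_i\mathbb E_t\|\hat\delta^i_t-\delta^i_t\|^2 .$$
The definitions give $e^i_{t+1}=(1-\beta)e^i_t+\beta(\hat\delta^i_t-\delta^i_t)$. Thus $\mathbb E_tH_{t+1}=(1-\beta)^2H_t+\beta^2N\Sigma_t$, and (6) yields the identity.

Next, $\delta^i_t=\int(\nabla F_i(y_t)-\nabla F_i(w))\,d\pi_t(w)-e^i_t$. Jensen's inequality and (5) give
$$\frac1N\sum_i\|\delta^i_t\|^2\le4L_{\max}D_t+2H_t .$$
By Lemma 1 and Assumption 2,
$$\frac{\Sigma_t}L\le\frac{5\nu}{m_tNL}(4L_{\max}D_t+2H_t)+\frac{\chi(m_t)}{NL}(\sigma^2+MP_t).$$
By (6) and $m_t\ge80\nu\beta$, we have $\frac{5\nu}{m_tNL}\le\frac\beta{8\Lambda}$. By (8) and the definition of $m_{\min}$, we have $\frac{\chi(m_t)M}{NL}\le\rho$. Since $L_{\max}\le\Lambda$, the inequality follows. ∎

**Lemma 3 (One accelerated step).** Let $U_t=f(x_t)+\bar f_t+\frac\mu2\|z_t-w_*\|^2$. Then
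$$\mathbb E_tU_{t+1}\le(1-\rho)U_t-\rho P_t-(\beta-\rho)D_t+\frac{\Sigma_t}{2L}.$$

*Proof.* Drop the index $t$ and write $\nabla=\nabla F(y)$. The vector $\tilde g$ averages at least $\omega_{\rm dwn}$ independent compressions of $\hat g$. Hence $\mathbb E_t\tilde g=\nabla$ and $\mathbb E_t\|\tilde g\|^2\le2(\|\nabla\|^2+\Sigma)$. By smoothness,
$$\mathbb E_tf(x_{t+1})\le f(y)-\frac{\|\nabla\|^2}{2L}+\frac{\|\nabla\|^2+\Sigma}{4L}.\tag{9}$$
Expand the update of $z$, using convexity of the squared norm and $9\rho^2/\mu=1/(4L)$:
$$\begin{aligned}\frac\mu2\mathbb E_t\|z_{t+1}-w_*\|^2\le{}&(1-\rho)\frac\mu2\|z-w_*\|^2+\rho\frac\mu2\|y-w_*\|^2\\&-3\rho P-3\rho(1-\rho)\langle\nabla,z-y\rangle+\frac{\|\nabla\|^2+\Sigma}{4L}.\end{aligned}\tag{10}$$
By (2), $3\rho(1-\rho)(z-y)=(1-\rho)(y-x)+(\beta-\rho)(y-u)$. Convexity of $F$ and the definition of $D$ then give
$$3\rho(1-\rho)\langle\nabla,z-y\rangle\ge(1-\rho)(f(y)-f(x))+(\beta-\rho)(f(y)-\bar f+D).$$
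Insert this in (10), then add (9) and $\bar f_{t+1}=(1-\beta)\bar f+\beta f(y)$. The terms in $\|\nabla\|^2$ cancel, leaving
$$\mathbb E_tU_{t+1}\le(1-\rho)U+2\rho f(y)+\rho\frac\mu2\|y-w_*\|^2-3\rho P-(\beta-\rho)D+\frac\Sigma{2L}.$$
We conclude with $2f(y)+\frac\mu2\|y-w_*\|^2\le2P$. ∎

## Appendix B. Proofs of the theorems

### B.1 Proof of Theorems 1 and 2

Use the Lyapunov function $V_t=U_t+H_t/\Lambda\ge f(x_t)$. Lemmas 2 and 3 give
$$\mathbb E_tV_{t+1}\le(1-\rho)U_t+\Big((1-\beta)^2+\frac\beta4\Big)\frac{H_t}\Lambda-\Big(\frac\beta2-\rho\Big)D_t+\frac{\chi(m_t)\sigma^2}{NL}.$$
By (6), $\beta/2\ge\rho$ and $(1-\beta)^2+\beta/4\le1-3\beta/4\le1-\rho$. Therefore
$$\mathbb EV_{t+1}\le(1-\rho)\mathbb EV_t+\frac{\chi(m_t)\sigma^2}{NL}.\tag{11}$$
Initially $U_0\le3f(w_0)$. By (5) at $y=w_*$,
$$H_0=\frac1N\sum_i\|\nabla F_i(w_0)\|^2\le2B^2+4L_{\max}f(w_0).$$
Assumption 3 then gives $V_0\le9\Delta$.

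**Theorem 1.** With $m_t=m$, iterating (11) gives $\mathbb EV_t\le9\Delta(1-\rho)^t+\chi(m)\sigma^2/(\rho NL)$. This is the stated bound. ∎

**Theorem 2.** By (8), the choice of $m_t$ ensures $\chi(m_t)\sigma^2/(NL)\le\rho\varepsilon_t/2$. Induction in (11) gives $\mathbb EV_t\le\varepsilon_t$.

Let $t_\varepsilon$ be the first index with $\varepsilon_t\le\varepsilon$. Then $t_\varepsilon\le\lceil12\sqrt\kappa\log(9\Delta/\varepsilon)\rceil$. Put $s=96\sigma^2/(pN\sqrt{\mu L}\,\varepsilon)$. Iteration $t$ takes at most $2+\omega_{\rm dwn}+m_{\min}+\varphi(s\varepsilon/\varepsilon_t)$ rounds.

For $t<t_\varepsilon$ we have $\varepsilon/\varepsilon_t\le(1-\rho/2)^{t_\varepsilon-1-t}$. By (7),
$$\sum_{t<t_\varepsilon}\varphi(s\varepsilon/\varepsilon_t)\le\frac{\varphi(s)}{1-\sqrt{1-\rho/2}}\le24\sqrt\kappa\,\varphi(s).$$
The total number of rounds is thus at most $t_\varepsilon(2+\omega_{\rm dwn}+m_{\min})+24\sqrt\kappa\,\varphi(s)$.

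Now use $\sqrt{\mu L}=\mu\sqrt\kappa$ and $2\kappa\beta^2=1+L_{\max}/(N\mu)$, and take the numerical factors out of $\varphi$ with (7). This gives the bound $C\,\mathcal K(\varepsilon)$. ∎

### B.2 Proof of Theorem 3

Take $w_0=0$. In both directions we use the *erasure* compressor with the corresponding $\omega$. It maps $a$ to $(1+\omega)a$ with probability $1/(1+\omega)$, and to $0$ otherwise, so it satisfies Assumption 4.

We build a family of problems whose solution consists of hidden directions. We show that these directions must be discovered one at a time, and then choose the parameters for each term of (4).

#### B.2.1 The hard problems

The construction depends on:

- integers $T\ge2$ and $n\ge1$;
- numbers $\Delta'\in(0,\Delta]$ and $\alpha\in(0,1]$;
- a partition of the workers into $S\ge2$ nonempty groups $I_0,\dots,I_{S-1}$.

For a worker $i$ in a group $I$, let $W_i=N/|I|$, and let $W=\max_iW_i$. We require
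$$6\mu T^2\le L,\qquad6W\mu T^2\le L_{\max}.\tag{12}$$
Set
$$q=1-\frac1T,\qquad J=n+T,\qquad\ell=\mu T^2,\qquad a=\sqrt{\frac{\Delta'}{\mu T}},\qquad G_j=\mu aTq^j .$$
In particular, $G_j^2=\mu T\Delta'q^{2j}$.

**Hidden directions.** Split $\mathbb R^d$ into $J$ blocks of dimension $d_0$. For $1\le j\le J$, let $v_j$ be supported on block $j$, with independent uniform entries $\pm d_0^{-1/2}$. These vectors are independent and orthonormal. Put $v_0=v_{J+1}=0$ and
$$b_j=v_j-v_{j+1},\qquad w_*=\sum_{j=1}^Jaq^{j-1}v_j,\qquad R=\|w_*\| .$$
The number $R$ does not depend on $d_0$ or on the draw of the $v_j$. Lemma 4 will show that $w_*$ is the minimizer.

**Threshold.** For $0<\tau\le1/4$, define
$$r(w)=\tau\sqrt{R^2+(\|w\|-R)_+^2}.$$
This is a nondecreasing convex function of the distance to the centered ball of radius $R$, so it is convex. Its gradient is $\tau\Pi/\sqrt{R^2+\|\Pi\|^2}$, where $\Pi(w)$ is $w$ minus its projection on that ball.

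The map $\Pi$ is 1-Lipschitz. Hence $\|\nabla r\|\le\tau$, and $\nabla r$ is $(\tau/R)$-Lipschitz. On the ball, $r=\tau R$ and $\nabla r=0$. Moreover,
$$\tau\|w\|/\sqrt2\le r(w)\le\tau(R+\|w-w_*\|).\tag{13}$$

Below, "$\tau$ small" means smaller than a positive number depending only on $\mu,T,n,\Delta'$. We fix such a $\tau$ first and choose $d_0$ afterwards.

**Links.** Let $\psi_0(w)=G_0\langle b_0,w\rangle$. For $1\le j\le J$, let
$$\psi_j(w)=\max_{0\le\lambda\le G_j}\Big\{\lambda\langle b_j,w\rangle+(G_j-\lambda)r(w)-\frac{\lambda^2}{2\ell}\Big\}.$$
Each $\psi_j$ is convex, as a maximum of convex functions. For $j\ge1$ it equals $G_jr(w)$ plus a one-sided Huber function of $\langle b_j,w\rangle-r(w)$. The derivative of that Huber function is the maximizer
$$\lambda_j(w)=\min\{\ell(\langle b_j,w\rangle-r(w))_+,\ G_j\}.$$
Thus $\nabla\psi_j=G_j\nabla r+\Gamma_j$ for $j\ge1$, where
$$\Gamma_j(w)=\lambda_j(w)\,(b_j-\nabla r(w)).$$
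We also put $\Gamma_0=\nabla\psi_0=G_0b_0$. Each $\Gamma_j$ involves only the hidden directions $v_j$ and $v_{j+1}$, and $\|\Gamma_j\|^2\le3G_j^2$.

Link $j$ is owned by the group $I_{j\bmod S}$. Let $\mathcal J_i$ be the set of links owned by the group of worker $i$, and define
$$F_i(w)=\frac\mu2\|w\|^2+W_i\sum_{j\in\mathcal J_i}\psi_j(w),\qquad\text{so that}\qquad F(w)=\frac\mu2\|w\|^2+\sum_{j=0}^J\psi_j(w).$$

**Lemma 4.** For $\tau$ small, $w_*$ minimizes $F$, and Assumptions 1 and 3 hold.

*Proof. Regularity.* Strong convexity is clear. For $j\ge1$,
$$\nabla\psi_j(w)-\nabla\psi_j(w')=(\lambda_j(w)-\lambda_j(w'))(b_j-\nabla r(w))+(G_j-\lambda_j(w'))(\nabla r(w)-\nabla r(w')).$$
There is $\ell_j\in[0,\ell]$ such that
$$\lambda_j(w)-\lambda_j(w')=\ell_j\big(\langle b_j,w-w'\rangle-r(w)+r(w')\big).$$
The gradient difference is therefore $\ell_jb_jb_j^\top(w-w')$, up to an error of norm at most $\tau(4\ell+G_0/R)\|w-w'\|$.

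Since $\sum_jb_jb_j^\top\preceq4I$, any sum of distinct links is $5\ell$-smooth for $\tau$ small. So $F$ is $6\ell$-smooth and each $F_i$ is $6W\ell$-smooth. Assumption 1 follows from (12).

*Minimizer.* For $1\le j\le J$, we have $\ell\langle b_j,w_*\rangle\ge\ell aq^{j-1}/T=G_j/q>G_j$. For $\tau$ small this gives $\lambda_j(w_*)=G_j$. Since $\nabla r(w_*)=0$, we get $\nabla\psi_j(w_*)=G_jb_j$ for all $0\le j\le J$. Finally,
$$\sum_{j=0}^JG_jb_j=\sum_{j=1}^J(G_j-G_{j-1})v_j=-\mu w_* ,$$
so $\nabla F(w_*)=0$.

*Initial error.* For $j\ge1$, $\psi_j(w_*)\ge G_j\tau R=\psi_j(0)$. Hence $f(0)\le-\psi_0(w_*)=G_0a=\Delta'\le\Delta$.

*Heterogeneity.* The quantity $B^2$ is the variance over $i$ of the vectors $W_i\sum_{j\in\mathcal J_i}G_jb_j$, so it is at most their mean squared norm. The vectors $b_j$ owned by one group are orthogonal, because $S\ge2$. Using $\sum_jq^{2j}\le T$,
$$B^2\le2W\sum_jG_j^2\le2W\mu T^2\Delta'\le\Lambda\Delta .\qquad∎$$

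**Oracle.** Define the *front* of a point by
$$\operatorname{fr}(w)=\max\{1\le j\le J:\ |\langle v_j,w\rangle|>r(w)/2\},\qquad\max\emptyset=0 .$$
If $j>\operatorname{fr}(w)$, then $\langle b_j,w\rangle\le r(w)$, so $\Gamma_j(w)=0$. With a fresh $\xi\sim\mathrm{Bernoulli}(\alpha)$, let
$$g^i_{[k]}(w)=\mu w+W_i\sum_{j\in\mathcal J_i}\Big(\mathbf 1_{j\ge1}G_j\nabla r(w)+\mathbf 1_{j<k}\Gamma_j(w)+\mathbf 1_{j=k}\frac\xi\alpha\Gamma_j(w)\Big).\tag{14}$$
The oracle returns $g^i_{[\operatorname{fr}(w)]}(w)$ if $\operatorname{fr}(w)\le n$, and the exact gradient otherwise. It is unbiased.

**Lemma 5.** For $\tau$ small, if $k=\operatorname{fr}(w)\le n$, then
$$\mu\|w-w_*\|^2\ge\frac{\Delta'q^{2k}}9,\qquad\frac1N\sum_i\mathbb E\|g^i(w)-\nabla F_i(w)\|^2\le3W\,\frac{1-\alpha}\alpha\,\mu T\Delta'q^{2k}.$$

*Proof.* For $k<j\le k+T$, we have $\langle v_j,w_*\rangle\ge aq^{k+T-1}\ge aq^k/e$ and $|\langle v_j,w\rangle|\le r(w)/2$. Project $w_*-w$ on the unit vector $T^{-1/2}\sum_{j=k+1}^{k+T}v_j$ and use (13):
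$$\|w-w_*\|\ge\sqrt T\Big(\frac{aq^k}e-\frac\tau2\big(R+\|w-w_*\|\big)\Big).$$
For $\tau$ small, this implies $\|w-w_*\|\ge\sqrt T\,aq^k/3$, which is the first claim.

Only the owners of link $k$ have a noisy oracle at $w$, and their noise is $W_i(\xi/\alpha-1)\Gamma_k(w)$. They form a fraction $1/W_i$ of the workers. The second claim follows from $\|\Gamma_k\|^2\le3G_k^2$. ∎

#### B.2.2 Directions are discovered one at a time

Call *environment* the seed of the algorithm together with all activation, oracle and erasure coins, drawn for every machine and every round. The environment is independent of the $v_j$.

It divides time into phases $0,1,\dots,n-1$. No machine is *informed* at the start of a phase. During phase $j$:

- a worker becomes informed when it owns link $j$, is active, and has $\xi=1$;
- the server becomes informed when an informed worker is active and its upload is not erased;
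- the phase ends when a broadcast of the informed server is not erased.

These events may occur in the same round, in this order. The next phase begins with the next round.

The *level* of a machine in phase $j$ is $j+1$ if it is informed, and $j$ otherwise. When the phase ends, every machine has level $j+1$. Levels therefore never decrease. Let $\theta_j$ be the number of rounds in phase $j$.

**Lemma 6.** Consider an algorithm with $K$ rounds, and fix an environment with $\sum_{j<n}\theta_j\ge K$. Over the draw of the $v_j$,
$$\mathbb P(\operatorname{fr}(\hat w)>n)\le\frac{8(NK+1)J}{d_0\tau^2}.$$

*Proof.* With the environment fixed, all levels are deterministic and at most $n$. Consider a modified execution in which a worker of level $l$ that queries $w$ receives $g^i_{[k]}(w)$, where
$$k=\max\{1\le j\le l:\ |\langle v_j,w\rangle|>r(w)/2\}.$$
This is the true answer whenever $\operatorname{fr}(w)\le l$.

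We claim that, in the modified execution, everything seen by a machine of level $l$ is a function of $v_1,\dots,v_l$. We argue by induction over the steps. Suppose the current phase is $j$.

*Oracle calls.* By (14), the answer depends only on $w,v_1,\dots,v_l$, unless $k=l\in\mathcal J_i$ and $\xi=1$. In that case it also depends on $v_{l+1}$. An informed worker has $l=j+1$ and owns link $j$. It does not own link $j+1$, since $S\ge2$. The exception therefore concerns only an uninformed owner of link $j$ with $\xi=1$, and the level of that worker rises to $j+1$ at this moment.

*Messages.* An erased message is $0$. A message from a machine of level $j$ depends only on $v_1,\dots,v_j$. A non-erased message from a machine of level $j+1$ brings its receivers to level $j+1$. This proves the claim.

Consequently, a query or output $w$ chosen at level $l$ is independent of $v_k$ for every $k>l$. By Chebyshev's inequality and (13),
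$$\mathbb P\big(|\langle v_k,w\rangle|>r(w)/2\ \big|\ w\big)\le\frac{4\|w\|^2}{d_0\,r(w)^2}\le\frac8{d_0\tau^2}.$$
Take a union bound over at most $NK+1$ points and $J$ indices. Outside the resulting event, the front of each point is at most the level at which it was chosen. The true and modified executions then agree step by step, and $\operatorname{fr}(\hat w)\le n$. ∎

**Lemma 7.** For every real $m>0$ and every $j$, the probability $\mathbb P(\theta_j\le m)$ is at most each of
$$\text{(a)}\ \ \frac m{1+\omega_{\rm dwn}},\qquad\text{(b)}\ \ \frac{m\,|I_{j\bmod S}|}\nu,\qquad\text{(c)}\ \ Np\alpha m\min\Big\{1,\frac{1+pm}{1+\omega_{\rm up}}\Big\}.$$
Moreover, (c) is at most $1/4$ when $m=\frac1{16}\varphi\big(\frac1{Np\alpha}\big)$.

*Proof.* The end of the previous phase is a stopping time, so the coins of later rounds are fresh. To end within $m$ rounds, the phase needs a non-erased broadcast, which gives (a). It also needs a non-erased upload from an active owner of link $j$, which gives (b).

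For (c), some worker must be active with $\xi=1$ in some round. There are at most $Nm$ pairs of a worker and a round, each with probability $p\alpha$. That worker must then upload successfully. The probability of this is $1/(1+\omega_{\rm up})$ in the same round, and $p/(1+\omega_{\rm up})$ in each later round. A union bound gives (c).

Finally, let $s=1/(Np\alpha)$ and $m=\varphi(s)/16$. If $m\le s/8$, then (c) is at most $1/8$. Otherwise $m\le\frac18\min\{\omega_{\rm up}s,\sqrt{\omega_{\rm up}s/p}\}$, and (c) is at most
$$\frac{m+pm^2}{\omega_{\rm up}s}\le\frac18+\frac1{64}.\qquad∎$$

**Proposition 1.** Let $\Delta'\ge800\varepsilon$ and $n=T\lfloor\log_{16}(\Delta'/(50\varepsilon))\rfloor$. Suppose that $\mathbb P(\theta_j\le m)\le1/4$ for all $j<n$. For $d_0$ large enough, every algorithm with
$$K\le\tfrac1{20}\,Tm\log(\Delta'/\varepsilon)$$
rounds has $\mathbb Ef(\hat w)>\varepsilon$ for some value of $(v_j)_j$.

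*Proof.* We have $n/T\ge1$ and
$$\log(\Delta'/\varepsilon)\le\log50+(n/T+1)\log16\le10\,n/T .$$
Hence $K\le nm/2$. By Markov's inequality, with probability at least $1/2$, fewer than $n/2$ phases have length at most $m$. On this event $\sum_{j<n}\theta_j\ge K$.

Choose $d_0$ so that the bound of Lemma 6 is at most $1/4$ for all $K\le nm/2$. Then $\operatorname{fr}(\hat w)\le n$ with probability at least $3/8$. In that case, Lemma 5 and strong convexity give $f(\hat w)\ge\Delta'q^{2n}/18$.

Since $q^T\ge1/4$, we have $\Delta'q^{2n}\ge\Delta'16^{-n/T}\ge50\varepsilon$. Averaging over the environment and the $v_j$,
$$\mathbb Ef(\hat w)\ge\frac38\cdot\frac{50\,\varepsilon}{18}>\varepsilon .$$
Some fixed value of $(v_j)_j$ attains at least this average. ∎

#### B.2.3 The four terms

One of the four terms of (4) is at least $\mathcal K(\varepsilon)/4$. It is therefore enough to prove a lower bound proportional to each nonzero term.

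For the first three cases, use two groups of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, and take $T=\lfloor\sqrt{\kappa/18}\rfloor$. Then $W\le3$, condition (12) holds, $T\ge2$, and $\sqrt\kappa/9\le T\le\sqrt\kappa$.

**Downlink term.** Take $\alpha=1$, so that gradients are exact, and $\Delta'=\Delta$. By Lemma 7(a), Proposition 1 applies with $m=(1+\omega_{\rm dwn})/4$. The resulting bound is of order $(1+\omega_{\rm dwn})\sqrt\kappa\log(\Delta/\varepsilon)$.

**Term in $M$.** Take $\Delta'=\Delta$ and $\alpha=\min\{1,81\mu T/M\}$. If $\alpha=1$, the oracle is exact. Otherwise, Lemma 5 bounds the averaged variance by
$$\frac{81\mu T}\alpha\,\mu\|w-w_*\|^2\le M\langle\nabla F(w),w-w_*\rangle .$$
So Assumption 2 holds. By Lemma 7(c), Proposition 1 applies with
$$m=\frac1{16}\varphi\Big(\frac1{Np\alpha}\Big)\ge\frac1{16}\varphi\Big(\frac M{81\,pN\mu\sqrt\kappa}\Big).$$
By (7), the resulting bound is at least a universal constant times $\Phi(M/(pN\mu))\log(\Delta/\varepsilon)$.

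**Term in $\sigma^2$.** Take $\Delta'=800\varepsilon$ and $\alpha=\min\{1,9\mu T\Delta'/\sigma^2\}$. By Lemma 5, the averaged variance is at most $\sigma^2$ everywhere. By Lemma 7(c), Proposition 1 applies with
$$m=\frac1{16}\varphi\Big(\frac1{Np\alpha}\Big)\ge\frac1{16}\varphi\Big(\frac{\sigma^2}{7200\,pN\mu\varepsilon\sqrt\kappa}\Big).$$
By (7), the resulting bound is at least a universal constant times $\Phi(\sigma^2/(pN\mu\varepsilon))$.

**Uplink term, when $L_{\max}\ge24N\mu$.** Use $N$ groups of one worker each, with $\alpha=1$, $\Delta'=\Delta$ and $T=\lfloor\sqrt{L_{\max}/(6N\mu)}\rfloor\ge2$. Condition (12) holds because $W=N$ and $L_{\max}\le NL$. By Lemma 7(b), Proposition 1 applies with $m=\nu/4$. The resulting bound is of order $\nu\sqrt{1+L_{\max}/(N\mu)}\,\log(\Delta/\varepsilon)$.

**Uplink term, when $L_{\max}<24N\mu$.** Here we need a bound of order $\nu\log(\Delta/\varepsilon)$. If $\nu\le2$, it follows from the downlink term. Otherwise take $d=1$, exact gradients, $a=\sqrt{\Delta/\mu}$, and the two problems
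$$F_1(w)=\frac\mu2w^2\mp N\mu aw,\qquad F_i(w)=\frac\mu2w^2\quad(i\ge2).$$
They have $w_*=\pm a$, $f(0)=\Delta/2$ and $B^2=(N-1)\mu\Delta\le\Lambda\Delta$. Assumptions 1–3 therefore hold.

With probability $(1-1/\nu)^K\ge4^{-K/\nu}$, no upload of worker 1 gets through in $K$ rounds. On this event the output is the same for both signs, so its error averaged over the sign is at least $\mu a^2/2=\Delta/2$. For one of the signs, $\mathbb Ef(\hat w)\ge4^{-K/\nu}\Delta/2$. This exceeds $\varepsilon$ whenever $K<\nu\log_4(\Delta/(2\varepsilon))$, which completes the proof of Theorem 3. ∎
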